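\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}


\begin{document}

\title[Riccati synthesis for equations with finite memory]
{A short proof of the Riccati synthesis for linear evolution equations
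with finite memory and bounded control operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the finite horizon linear-quadratic problem for the equation
$w'=Aw+K*w+Bu$ in a Hilbert space, where $A$ generates a strongly continuous
semigroup, $B$ is bounded and $K$ is square integrable. For real valued $K$,
Acquistapace and Bucci expressed the optimal cost and the optimal feedback
through three operators that solve a coupled system of quadratic equations.
We give a short, self-contained proof of their theorem. The three operators
factor through one inverse operator on a fixed space, and each equation then
follows from the product rule; the two equations that contain $K$ hold at its
Lebesgue points. The argument allows $K$ to take values in the bounded
operators, without commuting with the semigroup. We also prove uniqueness for
the Riccati equation, among the uniformly bounded solutions for which the terms
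of the equation are integrable.
\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

For a control system $y'=Ay+Bu$ without memory, a quadratic cost on $[0,T]$ is
minimized by the feedback $u=-B^*Py$, where $P$ solves
\begin{equation*}
P'+A^*P+PA-PBB^*P+Q=0\,,\qquad P(T)=0\,;
\end{equation*}
see \cite{bddm,las-trig} for the theory in Hilbert spaces. If the dynamics
contains a convolution term, the state at time $t$ has to include the whole
trajectory on $(0,t)$. The state space then grows with time, and the Riccati
equation becomes a system for three operator valued kernels.

Problems of this kind have been treated in several ways. Da~Prato and Ichikawa
\cite{daprato-ichikawa} recast parabolic integro-differential equations in a
product space and apply the standard Riccati theory there. Pritchard and You
\cite{pritchard-you} describe the optimal feedback for Volterra equations by
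means of a Fredholm equation. The system of three equations considered here is
due to Pandolfi \cite{pandolfi-2018}, in finite dimension and with $A=0$.
Acquistapace and Bucci \cite{ab} established it in Hilbert spaces, for an
arbitrary generator and a real square integrable kernel. Their theorem is the
subject of this article.

The proof in \cite{ab} starts from four operators that represent the optimal
control and the optimal state. Their adjoints and their derivatives with
respect to the initial time are computed. The cost operators are rewritten so
that they can be recognized in the feedback law, and the terms of each equation
are then identified one at a time. The same scheme is applied to systems with
memory of the inputs in \cite{ab-inputs}; see also \cite{ab-parabolic}. In
finite dimension, and for continuous matrix kernels, Pandolfi
\cite{pandolfi-2024} relies instead on a regularity analysis of a Fredholm
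resolvent kernel, followed by a dissipation inequality.

These steps can be avoided. Let $L_t$ map a control on $[t,T]$ to the output it
produces. The proof in \cite{ab} inverts $I+L_t^*L_t$, which acts on a space
that depends on $t$. We invert $I+L_tL_t^*$ on the \emph{fixed} space
$L^2(0,T;H)$, and find that the optimal cost operator is
\begin{equation}\label{e:idea}
P(t)=\Gamma(t)^*N(t)\Gamma(t)\,,\qquad N(t)=(I+L_tL_t^*)^{-1},
\end{equation}
where $\Gamma(t)$ maps a state to the output of the \emph{uncontrolled}
equation. Then
\begin{itemize}
\item the feedback law is read off from the first row of \eqref{e:idea};
\item all the quadratic terms of the system come from the derivative of $N(t)$,
which is immediate because $t$ enters $L_tL_t^*$ only as a limit of
integration;
\item the remaining terms come from the two entries of $\Gamma(t)$. One is an
indefinite integral. The other has a moving jump, and filling in this jump
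makes it differentiable and produces the term $Q$.
\end{itemize}
The optimal pair is never differentiated, and no result of control theory or of
the theory of Riccati equations is invoked.

The fact that the derivative of such an inverse obeys a quadratic equation is
classical. It underlies the Bellman--Krein formula and the relation between
Fredholm resolvents and matrix Riccati equations \cite{schumitzky,kailath}. The
closest precedent known to us is Abi~Jaber \cite[Section~2.4]{abijaber}, who
differentiates an operator of the same form as $N(t)$ in a study of
$\mathbb R^n$-valued Gaussian processes. What is added here is the derivation
of the infinite dimensional theorem of \cite{ab} from \eqref{e:idea}, including
the treatment of the jump in Lemma~\ref{l:jump}.

\subsection{The state equation and the cost functional}\label{ss:setting}
We fix $T>0$ and work under the following hypotheses.

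\begin{assumptions}\label{a:basic}
$H$ and $U$ are separable complex Hilbert spaces, and
\begin{itemize}
\item $A\colon\cD(A)\subset H\to H$ generates a strongly continuous semigroup
$e^{tA}$;
\item $K\in L^2(0,T;\cL(H))$;
\item $B\in\cL(U,H)$, and $Q\in\cL(H)$ satisfies $Q=Q^*\ge0$.
\end{itemize}
\end{assumptions}

For $\tau\in[0,T]$ let $Y_\tau=H\times L^2(0,\tau;H)$. Given
$X_0=(\xi_0,\xi)\in Y_\tau$ and $u\in L^2(\tau,T;U)$, consider
\begin{equation*}
\begin{cases}
w'(t)=Aw(t)+\displaystyle\int_0^tK(t-s)w(s)\,ds+Bu(t)\,,& t\in(\tau,T),\\[2mm]
w(\tau)=\xi_0\,,\qquad w=\xi\ \text{ on }(0,\tau).
\end{cases}
\end{equation*}
The corresponding \emph{trajectory} is the mild solution. This is the function
$w$ that equals $\xi$ on $(0,\tau)$, is continuous on $[\tau,T]$, and satisfies
\begin{equation}\label{e:mild}
w(t)=e^{(t-\tau)A}\xi_0+\int_\tau^te^{(t-r)A}\big[(K*w)(r)+Bu(r)\big]\,dr\,,
\qquad t\in[\tau,T].
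\end{equation}
Its state at time $t\ge\tau$ is $w_t:=(w(t),w|_{(0,t)})\in Y_t$.

\begin{problem}\label{p:problem}
Given $\tau$ and $X_0\in Y_\tau$, minimize over $u\in L^2(\tau,T;U)$ the cost
\begin{equation*}
J_\tau(u,X_0)=\int_\tau^T\big(\langle Qw(t),w(t)\rangle+\|u(t)\|^2\big)\,dt\,.
\end{equation*}
\end{problem}

\subsection{Main results}
For real valued $K$, the two theorems below are Theorems~1.5 and~1.6 of
\cite{ab} (we use the numbering of its arXiv version); see
Remarks~\ref{r:compare}.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:basic} hold and let $\tau\in[0,T]$.
\begin{enumerate}
\item[\bf S1.] For every $X_0=(\xi_0,\xi)\in Y_\tau$, Problem~\ref{p:problem}
has exactly one optimal pair $(\hat u,\hat w)$. Both functions are continuous
on $[\tau,T]$.

\smallskip
\item[\bf S2.] The formula $\Phi(t,\tau)X_0=\hat w_t$ defines operators
$\Phi(t,\tau)\in\cL(Y_\tau,Y_t)$, and
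\begin{equation*}
\Phi(\tau,\tau)=I\,,\qquad\Phi(t,\tau)=\Phi(t,\tau_1)\Phi(\tau_1,\tau)
\quad\text{for }\tau\le\tau_1\le t\le T.
\end{equation*}

\item[\bf S3.] There are bounded, strongly continuous $\cL(H)$-valued functions
$P_0(t)$, $P_1(t,s)$, $P_2(t,s,q)$, defined for $0\le s,q\le t\le T$, such that
\begin{equation}\label{e:value}
\begin{split}
J_\tau(\hat u,X_0)&=\langle P_0(\tau)\xi_0,\xi_0\rangle
+2\operatorname{Re}\int_0^\tau\langle P_1(\tau,s)\xi(s),\xi_0\rangle\,ds\\
&\quad+\int_0^\tau\!\!\int_0^\tau
\langle P_2(\tau,s,q)\xi(s),\xi(q)\rangle\,ds\,dq\,.
\end{split}
\end{equation}
They are given by \eqref{e:Pi} and, in terms of the optimal pair, by
\eqref{e:Pi-old}. The operator $P_0(\tau)$ on $H$ and the integral operator
with kernel $P_2(\tau,\cdot,\cdot)$ on $L^2(0,\tau;H)$ are self-adjoint and
non-negative.

\smallskip
\item[\bf S4.] For every $t\in[\tau,T]$, with $\hat w=\xi$ on $(0,\tau)$,
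\begin{equation}\label{e:feedback}
\hat u(t)=-B^*P_0(t)\hat w(t)-\int_0^tB^*P_1(t,s)\hat w(s)\,ds\,.
\end{equation}

\item[\bf S5.] The functions $P_0,P_1,P_2$ vanish at $t=T$. For
$x,y\in\cD(A)$, the functions $\langle P_ix,y\rangle$ are absolutely continuous
in $t$, and
\begin{subequations}\label{e:system}
\begin{align}
&\frac{d}{dt}\langle P_0(t)x,y\rangle+\langle P_0(t)x,Ay\rangle
+\langle Ax,P_0(t)y\rangle+\langle Qx,y\rangle\notag\\
&\quad+\langle P_1(t,t)x,y\rangle+\langle x,P_1(t,t)y\rangle
=\langle B^*P_0(t)x,B^*P_0(t)y\rangle\,,\label{e:sys0}\\[1mm]
&\partial_t\langle P_1(t,s)x,y\rangle+\langle P_1(t,s)x,Ay\rangle
+\langle K(t-s)x,P_0(t)y\rangle\notag\\
&\quad+\langle P_2(t,s,t)x,y\rangle
=\langle B^*P_1(t,s)x,B^*P_0(t)y\rangle\,,\label{e:sys1}\\[1mm]
&\partial_t\langle P_2(t,s,q)x,y\rangle
+\langle P_1(t,s)x,K(t-q)y\rangle\notag\\
&\quad+\langle K(t-s)x,P_1(t,q)y\rangle
=\langle B^*P_1(t,s)x,B^*P_1(t,q)y\rangle\,.\label{e:sys2}
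\end{align}
\end{subequations}
These equations hold for every $t\in[0,T)$ and all $s,q\in[0,t]$ such that
$t-s$ and $t-q$ are Lebesgue points of $K$. In particular they hold for every
$t$ and almost all $s,q$, and for all $s,q$ if $K$ is continuous.
\end{enumerate}
\end{theorem}

The right hand side of \eqref{e:value} equals
$\langle P(\tau)X_0,X_0\rangle$, where $P(t)\in\cL(Y_t)$ acts by
\begin{equation}\label{e:matrix}
P(t)\begin{pmatrix}x\\ f\end{pmatrix}=
\begin{pmatrix}
P_0(t)x+\int_0^tP_1(t,s)f(s)\,ds\\[1mm]
P_1(t,\cdot)^*x+\int_0^tP_2(t,s,\cdot)f(s)\,ds
\end{pmatrix}.
\end{equation}
For an unknown $R(t)$ of the same form, with kernels $R_0,R_1,R_2$, the Riccati
equation of \cite{ab} is
\begin{equation}\label{e:riccati}
R'+R(\cA+\cK_1+\cD_1)+(\cA^*+\cK_2+\cD_2)R-R\cB\cB^*R+\cQ=0\,.
\end{equation}
Here $\cA,\cB,\cQ$ are the $2\times2$ matrices whose only nonzero entry, the
upper left one, is $A,B,Q$ respectively;
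\begin{equation*}
\cK_1=\begin{pmatrix}0&K(t-\cdot)\\0&0\end{pmatrix},\qquad
\cD_1=\begin{pmatrix}0&0\\ \delta_t&0\end{pmatrix},
\end{equation*}
with $\delta_t$ the Dirac mass at $t$; and $\cK_2,\cD_2$ are the formal
adjoints of $\cK_1,\cD_1$. The four entries of \eqref{e:riccati} are
\begin{equation}\label{e:entries}
\begin{aligned}
&R_0'+R_0A+A^*R_0+Q+R_1(t,t)+R_1(t,t)^*=R_0BB^*R_0\,,\\[1mm]
&\partial_tR_1(t,s)+R_0K(t-s)+A^*R_1(t,s)+R_2(t,s,t)\\
&\hspace{6cm}=R_0BB^*R_1(t,s)\,,\\[1mm]
&\partial_tR_1(t,q)^*+R_1(t,q)^*A+K(t-q)^*R_0+R_2(t,t,q)\\
&\hspace{6cm}=R_1(t,q)^*BB^*R_0\,,\\[1mm]
&\partial_tR_2(t,s,q)+R_1(t,q)^*K(t-s)+K(t-q)^*R_1(t,s)\\
&\hspace{6cm}=R_1(t,q)^*BB^*R_1(t,s)\,.
\end{aligned}
\end{equation}

\begin{definition}\label{d:solution}
A \emph{solution} of \eqref{e:riccati} with zero final value is a family
$R(t)\in\cL(Y_t)$, $t\in[0,T]$, of the form \eqref{e:matrix}, such that
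$\sup_t\|R(t)\|<\infty$ and, for all $x,y\in\cD(A)$:
\begin{itemize}
\item the functions $\langle R_ix,y\rangle$ are absolutely continuous in $t$
and vanish at $t=T$;
\item when the equations \eqref{e:entries} are applied to $x$ and paired with
$y$, with $A^*$ moved onto $y$, each term is a jointly integrable function of
its variables, and the equalities hold almost everywhere.
\end{itemize}
\end{definition}

\begin{theorem}\label{t:unique}
Under Assumptions~\ref{a:basic}, the family $P(t)$ is the unique solution of
\eqref{e:riccati} in the sense of Definition~\ref{d:solution}.
\end{theorem}

\begin{remarks}\label{r:compare}
(i) Operator valued kernels are mentioned in \cite[Remarks~1.2]{ab}, on
condition that they commute with $e^{tA}$. This condition is not needed here.

(ii) The statement S5 in \cite{ab} does not specify the admissible $s$ and $q$.
For a discontinuous $K$ an exceptional set is unavoidable; see
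Remark~\ref{r:corner}.

(iii) Uniqueness is discussed in \cite[Section~6]{ab} for uniformly bounded
families of the form \eqref{e:matrix}, with the meaning of a solution left
implicit. The Dirac terms involve point values of the kernels, which the norm
of $\cL(Y_t)$ does not control. This is why Definition~\ref{d:solution}
explicitly asks for integrability. It does not ask that $R(t)$ be self-adjoint
or non-negative.
\end{remarks}

\subsection{Notation}
We put $C=Q^{1/2}$ and $\cH=L^2(0,T;H)$, and give $\cD(A)$ the graph norm.
Convolution is $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$, and integrals of operators
are strong integrals. Derivatives and Lebesgue points at an endpoint are
one-sided. The notation $f_t=(f(t),f|_{(0,t)})$ is used for any function $f$,
whether or not it is a trajectory.

\subsection{Plan of the paper}
Section~\ref{s:prelim} writes the output as an element of $\cH$. Statements S1
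and S2 are proved in Section~\ref{s:pair}, statements S3 and S4 in
Section~\ref{s:feedback}, and statement S5 in Section~\ref{s:system}.
Section~\ref{s:unique} contains the proof of Theorem~\ref{t:unique}.
Appendix~\ref{a:old} recovers the expressions for the $P_i$ given in \cite{ab},
which the other proofs do not use.

\section{Preliminaries. A formula for trajectories and outputs}\label{s:prelim}

We begin with the usual construction of the resolvent of a Volterra equation;
cf.\ \cite{pruess} and \cite[Section~2]{pandolfi-2024}. Write $S(t)=e^{tA}$ and
$c_0=\sup_{[0,T]}\|S(t)\|$, and set
\begin{equation*}
F=S+S*K*S+S*K*S*K*S+\cdots .
\end{equation*}
Since $\|(S*K)(t)\|\le\kappa:=c_0\|K\|_{L^1}$, the term with $n$ factors $K$
has norm at most $c_0(\kappa t)^n/n!$. Hence $F$ is bounded and strongly
continuous on $[0,T]$, and $F=S+F*K*S$.

\begin{proposition}\label{p:resolvent}
For every $X_0\in Y_\tau$ and $u\in L^2(\tau,T;U)$ there is a unique
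trajectory. On $[\tau,T]$ it is given by
\begin{equation}\label{e:voc}
w(t)=F(t-\tau)\xi_0+\int_\tau^tF(t-r)
\Big[\int_0^\tau K(r-s)\xi(s)\,ds+Bu(r)\Big]dr\,.
\end{equation}
Moreover, for $x\in\cD(A)$,
\begin{equation}\label{e:Fprime}
F(t)x=x+\int_0^t\big[F(r)Ax+(F*K)(r)x\big]\,dr\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $v=w(\tau+\cdot)$, and denote the bracket in \eqref{e:voc} by $h(r-\tau)$.
Equation \eqref{e:mild} reads $v=S\xi_0+S*h+(S*K)*v$. Iteration, with the bound
above, shows that its only continuous solution is $v=F\xi_0+F*h$.

For $x\in\cD(A)$ we have $Sx=x+1*SAx$. Insert this in $Fx=Sx+F*K*Sx$.
Convolution with the scalar function $1$ commutes with the other convolutions,
so
\begin{equation*}
Fx=x+1*\big[(S+F*K*S)Ax+(F*K)x\big]\,,
\end{equation*}
which is \eqref{e:Fprime}.
\end{proof}

Extend $F$ by zero to negative times. For $0\le s\le t\le T$ define
$E(t),G(t,s)\in\cL(H,\cH)$ by
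\begin{equation}\label{e:EG}
E(t)x=CF(\cdot-t)x\,,\qquad G(t,s)x=\int_t^TE(r)K(r-s)x\,dr\,.
\end{equation}
The operator $E(t)$ is $E(0)$ followed by the right shift by $t$ in $\cH$.
Right and left shifts are strongly continuous, so $E$ and $E^*$ are bounded and
strongly continuous. Continuity of translations in $L^1$, applied to $K$, shows
that $G$ is continuous in the operator norm. Also,
\begin{equation}\label{e:causal}
E(r)x\ \text{ and }\ G(r,s)x\ \text{ vanish on }[0,t)\text{ whenever }r\ge t.
\end{equation}

Define $\Gamma(\tau)\in\cL(Y_\tau,\cH)$ and
$L_\tau\in\cL(L^2(\tau,T;U),\cH)$ by
\begin{equation*}
\Gamma(\tau)X_0=E(\tau)\xi_0+\int_0^\tau G(\tau,s)\xi(s)\,ds\,,\qquad
L_\tau u=\int_\tau^TE(r)Bu(r)\,dr\,.
\end{equation*}
Then $(L_\tau^*z)(r)=B^*E(r)^*z$ for $r\in[\tau,T]$. We call
$z=\one_{[\tau,T]}Cw\in\cH$ the \emph{output} of the trajectory $w$. By
\eqref{e:voc} and Fubini's theorem,
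\begin{equation}\label{e:output}
z=\Gamma(\tau)X_0+L_\tau u\,,\qquad J_\tau(u,X_0)=\|z\|^2+\|u\|^2.
\end{equation}

\section{The optimal pair and its transition property. Statements S1 and S2 of
Theorem~\ref{t:main}}\label{s:pair}

Since $I+L_\tau L_\tau^*\ge I$, the operator
\begin{equation*}
N(\tau):=(I+L_\tau L_\tau^*)^{-1}\in\cL(\cH)
\end{equation*}
exists, is self-adjoint, and satisfies $0\le N(\tau)\le I$.

\begin{proposition}\label{p:optimal}
A control $u$ with output $z$ is optimal if and only if
\begin{equation}\label{e:optimality}
u(r)=-B^*E(r)^*z\qquad\text{for a.e. }r\in[\tau,T].
\end{equation}
There is exactly one such control $\hat u$, and its output is
\begin{equation}\label{e:zhat}
\hat z=N(\tau)\Gamma(\tau)X_0\,.
\end{equation}
\end{proposition}

\begin{proof}
We omit $\tau$. By \eqref{e:output}, for every control $v$,
\begin{equation*}
J(u+v,X_0)-J(u,X_0)=2\operatorname{Re}\langle u+L^*z,v\rangle+\|Lv\|^2+\|v\|^2.
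\end{equation*}
So $u$ is optimal if and only if $u=-L^*z$, which is \eqref{e:optimality}. In
that case $z=\Gamma X_0-LL^*z$, whence $z=N\Gamma X_0$ and
$u=-L^*N\Gamma X_0$. Conversely, this control has output
$(I-LL^*N)\Gamma X_0=N\Gamma X_0$, so it satisfies \eqref{e:optimality}.
\end{proof}

\begin{proof}[Proof of S1 and S2]
The right hand side of \eqref{e:optimality} is continuous in $r$, and
trajectories are continuous on $[\tau,T]$. This proves S1. The map
$X_0\mapsto\hat u$ is linear and bounded; by \eqref{e:voc}, so is
$\Phi(t,\tau)$. Clearly $\Phi(\tau,\tau)=I$.

Let $\tau_1\in[\tau,T]$. By \eqref{e:mild} and the semigroup law, $\hat w$ is
also the trajectory that starts from $\hat w_{\tau_1}$ at time $\tau_1$ with
the control $\hat u|_{[\tau_1,T]}$. Its output for this new problem is
$\one_{[\tau_1,T]}\hat z$. By \eqref{e:causal},
\begin{equation}\label{e:cut}
E(r)^*\big(\one_{[\tau_1,T]}\hat z\big)=E(r)^*\hat z\qquad\text{for }r\ge\tau_1.
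\end{equation}
Hence $\hat u|_{[\tau_1,T]}$ satisfies \eqref{e:optimality} for the new
problem, and is its optimal control. Therefore
$\Phi(t,\tau_1)\hat w_{\tau_1}=\hat w_t$, which is S2.
\end{proof}

\section{Factorization of the cost operators, the feedback law. Statements S3
and S4 of Theorem~\ref{t:main}}\label{s:feedback}

We define
\begin{equation}\label{e:Pi}
\begin{gathered}
P_0(t)=E(t)^*N(t)E(t)\,,\qquad P_1(t,s)=E(t)^*N(t)G(t,s)\,,\\
P_2(t,s,q)=G(t,q)^*N(t)G(t,s)\,.
\end{gathered}
\end{equation}
Since $\Gamma(t)^*z=(E(t)^*z,G(t,\cdot)^*z)$, the operator \eqref{e:matrix}
with these kernels is $P(t)=\Gamma(t)^*N(t)\Gamma(t)$. The following lemma
describes how the middle factor depends on $t$.

\begin{lemma}\label{l:N}
The function $N$ is Lipschitz continuous in the operator norm and strongly
differentiable on $[0,T]$, with
\begin{equation*}
N'(t)=N(t)E(t)BB^*E(t)^*N(t)\,.
\end{equation*}
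\end{lemma}

\begin{proof}
We have $N(t)^{-1}=I+\int_t^TE(r)BB^*E(r)^*\,dr$, and therefore
\begin{equation*}
N(t+h)-N(t)=N(t+h)\Big[\int_t^{t+h}E(r)BB^*E(r)^*\,dr\Big]N(t)\,.
\end{equation*}
The integrand is bounded, which gives the Lipschitz estimate. It is also
strongly continuous, so we may divide by $h$ and pass to the strong limit.
\end{proof}

\begin{proof}[Proof of S3 and S4]
Every factor in \eqref{e:Pi} is bounded and strongly continuous, hence so are
the $P_i$. By Proposition~\ref{p:optimal},
\begin{equation*}
J_\tau(\hat u,X_0)=\|\hat z\|^2+\|L_\tau^*\hat z\|^2
=\langle\hat z,N(\tau)^{-1}\hat z\rangle=\langle P(\tau)X_0,X_0\rangle\,,
\end{equation*}
which is \eqref{e:value}. The operator
$P(\tau)=\Gamma(\tau)^*N(\tau)\Gamma(\tau)$ is self-adjoint and non-negative,
and so are its diagonal blocks. This proves S3.

The proof of S2 shows that $\one_{[t,T]}\hat z$ is the optimal output for the
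initial time $t$ and the initial state $\hat w_t$. By \eqref{e:zhat} it equals
$N(t)\Gamma(t)\hat w_t$. Now \eqref{e:optimality} and \eqref{e:cut} give
\begin{equation*}
\hat u(t)=-B^*E(t)^*\hat z=-B^*E(t)^*N(t)\Gamma(t)\hat w_t\,,
\end{equation*}
which is \eqref{e:feedback}.
\end{proof}

\section{The three quadratic equations. Statement S5 of
Theorem~\ref{t:main}}\label{s:system}

We want to apply the product rule to \eqref{e:Pi}. The only obstacle is that
the function $E(t)x\in\cH$ jumps from $0$ to $Cx$ at the point $t$, so that
$t\mapsto E(t)x$ is in general not differentiable in $\cH$. We remove the jump
by setting
\begin{equation*}
e_x(t):=E(t)x+\one_{[0,t)}Cx\,.
\end{equation*}

\begin{lemma}\label{l:jump}
Let $x,y\in\cD(A)$. Then $e_x\in C^1([0,T];\cH)$, with
\begin{equation}\label{e:eprime}
e_x'(t)=-E(t)Ax-G(t,t)x\,.
\end{equation}
Furthermore,
\begin{equation}\label{e:pairings}
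\begin{gathered}
E(t)^*N(t)e_x(t)=P_0(t)x\,,\qquad G(t,s)^*N(t)e_x(t)=P_1(t,s)^*x\,,\\
\langle N(t)e_x(t),e_y(t)\rangle=\langle P_0(t)x,y\rangle+t\langle Qx,y\rangle\,.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:EG}, the value of $G(r,r)x$ at a point $p\ge r$ is $C(F*K)(p-r)x$.
It follows that
\begin{equation*}
e_x(t)-\one_{[0,T]}Cx=\int_t^T\big[E(r)Ax+G(r,r)x\big]\,dr\,.
\end{equation*}
Indeed, both sides vanish at $p<t$, and by \eqref{e:Fprime} both equal
$C[F(p-t)x-x]$ at $p\ge t$. The integrand is continuous with values in $\cH$,
so \eqref{e:eprime} holds.

By \eqref{e:causal}, the function $\one_{[0,t)}Cx$ is annihilated by $E(t)^*$,
$G(t,s)^*$ and $L_t^*$. The last fact shows that $N(t)$ leaves it fixed.
Expanding the left hand sides of \eqref{e:pairings}, and using
$\langle\one_{[0,t)}Cx,\one_{[0,t)}Cy\rangle=t\langle Qx,y\rangle$, we obtain
the three identities.
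\end{proof}

\begin{proof}[Proof of S5]
The $P_i$ vanish at $T$ because $E(T)=0$ and $G(T,s)=0$. By \eqref{e:EG} and
the strong continuity of $E$, the function $G(\cdot,s)x$ is absolutely
continuous on $[s,T]$, and
\begin{equation}\label{e:Gprime}
\partial_tG(t,s)x=-E(t)K(t-s)x
\end{equation}
whenever $t-s$ is a Lebesgue point of $K$.

Let $a,b$ be absolutely continuous $\cH$-valued functions of $t$. By
Lemma~\ref{l:N}, $\langle Na,b\rangle$ is absolutely continuous, and wherever
$a$ and $b$ are differentiable,
\begin{equation}\label{e:product}
\frac{d}{dt}\langle Na,b\rangle=\langle a',Nb\rangle+\langle Na,b'\rangle
+\langle B^*E^*Na,B^*E^*Nb\rangle\,.
\end{equation}
We make three choices of $a$ and $b$, and evaluate the terms by
\eqref{e:Pi} and \eqref{e:eprime}--\eqref{e:Gprime}. In each display below, the
three lines on the right are the three terms of \eqref{e:product}.

\smallskip\noindent
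{\bf i) The equation for $P_0$.} With $a=e_x$ and $b=e_y$,
\begin{align*}
\frac{d}{dt}\langle P_0(t)x,y\rangle+\langle Qx,y\rangle
={}&-\langle Ax,P_0(t)y\rangle-\langle P_1(t,t)x,y\rangle\\
&-\langle P_0(t)x,Ay\rangle-\langle x,P_1(t,t)y\rangle\\
&+\langle B^*P_0(t)x,B^*P_0(t)y\rangle\,.
\end{align*}

\noindent
{\bf ii) The equation for $P_1$.} With $a=G(\cdot,s)x$ and $b=e_y$,
\begin{align*}
\partial_t\langle P_1(t,s)x,y\rangle
={}&-\langle K(t-s)x,P_0(t)y\rangle\\
&-\langle P_1(t,s)x,Ay\rangle-\langle P_2(t,s,t)x,y\rangle\\
&+\langle B^*P_1(t,s)x,B^*P_0(t)y\rangle\,.
\end{align*}

\noindent
{\bf iii) The equation for $P_2$.} With $a=G(\cdot,s)x$ and $b=G(\cdot,q)y$,
\begin{align*}
\partial_t\langle P_2(t,s,q)x,y\rangle
={}&-\langle K(t-s)x,P_1(t,q)y\rangle\\
&-\langle P_1(t,s)x,K(t-q)y\rangle\\
&+\langle B^*P_1(t,s)x,B^*P_1(t,q)y\rangle\,.
\end{align*}
These are the equations \eqref{e:system}, and Theorem~\ref{t:main} is proved.
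\end{proof}

\begin{remark}\label{r:corner}
Take $H=U=\mathbb C$, $Q=1$ and $K=\one_{[T/2,T]}$. By \eqref{e:Pi},
$P_0(T/2)>0$. In \eqref{e:sys1} with $s=0$, the term $P_0(t)K(t)$ jumps at
$T/2$, while the other undifferentiated terms are continuous. Hence
$P_1(\cdot,0)$ is not differentiable at $T/2$. So the restriction on $s$ and
$q$ in S5 cannot be dropped, even for real valued kernels.
\end{remark}

\section{Proof of Theorem~\ref{t:unique}}\label{s:unique}

\noindent{\bf 1. Existence.}
We have $\|P(t)\|\le\|\Gamma(t)\|^2$, which is bounded on $[0,T]$. For $R=P$,
the first, second and fourth equations of \eqref{e:entries} are
\eqref{e:system}. The third is the adjoint of the second, since $P_0^*=P_0$ and
$P_2(t,q,t)^*=P_2(t,t,q)$. All the terms are integrable, because the $P_i$ are
bounded and $K\in L^2$.

\medskip\noindent{\bf 2. Uniqueness.}
As in the memoryless theory (cf.\ \cite{bddm,gibson}), we integrate the
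equation along the uncontrolled dynamics and apply Gronwall's lemma. The Dirac
terms need no estimate: they cancel against the terms created by the growth of
the interval $(0,t)$.

\begin{lemma}\label{l:integrated}
Let $R$ be a solution in the sense of Definition~\ref{d:solution}, and let
$w,v$ be trajectories with initial time $\tau<T$ and zero control. Then
\begin{equation}\label{e:integrated}
\langle R(\tau)w_\tau,v_\tau\rangle
=\int_\tau^T\big\langle[\cQ-R(t)\cB\cB^*R(t)]w_t,v_t\big\rangle\,dt\,.
\end{equation}
\end{lemma}

\begin{proof}
Regard the elements of $\cV=L^2(0,\tau;H)\times C^1([\tau,T];\cD(A))$ as
functions on $[0,T]$. For $f\in\cV$ and $t\ge\tau$ put
\begin{equation*}
\Delta f(t)=\big(f'(t)-Af(t)-(K*f)(t),\,0\big)\in Y_t\,.
\end{equation*}
We claim that for all $f,g\in\cV$
\begin{equation}\label{e:paths}
\begin{split}
\langle R(\tau)f_\tau,g_\tau\rangle=\int_\tau^T
\Big\{&\big\langle[\cQ-R\cB\cB^*R]f_t,g_t\big\rangle\\
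&-\langle R\,\Delta f(t),g_t\rangle-\langle Rf_t,\Delta g(t)\rangle\Big\}\,dt\,.
\end{split}
\end{equation}
Since $R$ is uniformly bounded, this identity passes to linear combinations and
to limits in $\cV$. So we may assume that $f=\alpha(\cdot)x$ and
$g=\beta(\cdot)y$, where $x,y\in\cD(A)$ and the scalar functions $\alpha,\beta$
are step functions on $[0,\tau)$ and polynomials on $[\tau,T]$. Consider
\begin{align*}
\varphi(t):=\langle R(t)f_t,g_t\rangle
={}&\langle R_0(t)f(t),g(t)\rangle+\int_0^t\langle R_1(t,s)f(s),g(t)\rangle\,ds\\
&+\int_0^t\langle R_1(t,q)^*f(t),g(q)\rangle\,dq\\
&+\int_0^t\!\!\int_0^t\langle R_2(t,s,q)f(s),g(q)\rangle\,ds\,dq\,.
\end{align*}
In the three integrals, write the scalar kernel as its value at $t=s$, $t=q$
and $t=\max(s,q)$ respectively, plus the integral of its $t$-derivative. By
Definition~\ref{d:solution}, Fubini's theorem applies. It shows that $\varphi$
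is absolutely continuous on $[\tau,T]$ and that $\varphi'$ is given by the
Leibniz rule.

There are three contributions to $\varphi'$. The factors $f(t)$ and $g(t)$ give
\begin{equation*}
\langle R(f'(t),0),g_t\rangle+\langle Rf_t,(g'(t),0)\rangle\,.
\end{equation*}
The upper limits of integration give
\begin{align*}
d(t):={}&\big\langle[R_1(t,t)+R_1(t,t)^*]f(t),g(t)\big\rangle\\
&+\int_0^t\langle R_2(t,s,t)f(s),g(t)\rangle\,ds
+\int_0^t\langle R_2(t,t,q)f(t),g(q)\rangle\,dq\,.
\end{align*}
The derivatives of the kernels give, by \eqref{e:entries},
\begin{align*}
&-d(t)-\big\langle[\cQ-R\cB\cB^*R]f_t,g_t\big\rangle\\
&\quad-\big\langle R\big(Af(t)+(K*f)(t),0\big),g_t\big\rangle
-\big\langle Rf_t,\big(Ag(t)+(K*g)(t),0\big)\big\rangle\,.
\end{align*}
In the sum $d(t)$ cancels, and $-\varphi'$ is the integrand in
\eqref{e:paths}. Since $\varphi(T)=0$, the claim follows.

Now let $\rho_n=n^2(n-A)^{-2}$ for large $n$. These operators are uniformly
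bounded and converge strongly to $I$, and both $\rho_n$ and $A\rho_n$ belong to
$\cL(H,\cD(A))$. The function $K*w$ is continuous, being a convolution of two
$L^2$ functions. So \eqref{e:mild} gives $\rho_nw\in\cV$, with
$(\rho_nw)'=A\rho_nw+\rho_n(K*w)$ on $[\tau,T]$. Hence
\begin{equation*}
\Delta(\rho_nw)=\big(\rho_n(K*w)-K*(\rho_nw),\,0\big)\to0\,,\qquad
(\rho_nw)_t\to w_t\,,
\end{equation*}
pointwise and boundedly on $[\tau,T]$. The same holds for $v$. Take
$f=\rho_nw$ and $g=\rho_nv$ in \eqref{e:paths}, and let $n\to\infty$.
\end{proof}

Let $R$ be any solution, and put $V=P-R$. Subtracting the identities
\eqref{e:integrated} for $P$ and for $R$ gives
\begin{equation*}
\langle V(\tau)w_\tau,v_\tau\rangle=-\int_\tau^T
\big\langle[V\cB\cB^*P+R\cB\cB^*V]w_t,v_t\big\rangle\,dt\,.
\end{equation*}
The initial states $w_\tau,v_\tau\in Y_\tau$ are arbitrary. By \eqref{e:voc},
$\|w_t\|\le c\|w_\tau\|$ and $\|v_t\|\le c\|v_\tau\|$, with $c$ independent of
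$t$ and $\tau$. The function $m(\tau)=\sup_{t\in[\tau,T]}\|V(t)\|$ is bounded
and monotone, hence measurable, and we obtain
$\|V(\tau)\|\le c'\int_\tau^Tm(t)\,dt$. The right hand side is non-increasing
in $\tau$, so
\begin{equation*}
m(\tau)\le c'\int_\tau^Tm(t)\,dt\,,\qquad\tau\in[0,T].
\end{equation*}
By Gronwall's lemma $m=0$, that is, $R=P$. \qed

\begin{remark}
The last step uses only \eqref{e:integrated}. Thus $P$ is also the only
uniformly bounded family $R(t)\in\cL(Y_t)$ with $R(T)=0$ that satisfies this
mild form of the Riccati equation, whether or not $R$ is given by kernels.
\end{remark}

\appendix

\section{The cost operators in terms of the optimal pair}\label{a:old}

Let $M(p,s,t)=\int_t^pF(p-r)K(r-s)\,dr$ for $s\le t\le p$, so that
$G(t,s)=CM(\cdot,s,t)$ on $[t,T]$. By Proposition~\ref{p:optimal} and
\eqref{e:voc}, the optimal pair for the initial time $t$ is
\begin{equation}\label{e:pair}
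\begin{split}
\hat u(p)&=\Psi_1(p,t)\xi_0+\int_0^t\Psi_2(p,s,t)\xi(s)\,ds\,,\\
\hat w(p)&=Z_1(p,t)\xi_0+\int_0^tZ_2(p,s,t)\xi(s)\,ds\,,
\end{split}
\end{equation}
where $\Psi_1(\cdot,t)=-L_t^*N(t)E(t)$,
$\Psi_2(\cdot,s,t)=-L_t^*N(t)G(t,s)$, and
\begin{align*}
Z_1(p,t)&=F(p-t)+\int_t^pF(p-r)B\Psi_1(r,t)\,dr\,,\\
Z_2(p,s,t)&=M(p,s,t)+\int_t^pF(p-r)B\Psi_2(r,s,t)\,dr\,.
\end{align*}
The operators with these names in \cite{ab} are the kernels of the same maps
\eqref{e:voc} and \eqref{e:pair}, so they agree with ours.

Extend $Z_1$ and $Z_2$ by zero for $p<t$. From $I-L_tL_t^*N(t)=N(t)$ we get
\begin{equation*}
CZ_1(\cdot,t)=N(t)E(t)\,,\qquad CZ_2(\cdot,s,t)=N(t)G(t,s)\,.
\end{equation*}
Substituting in \eqref{e:Pi} gives the first expression for each $P_i$ below.
Substituting after writing $N=N^2+NL_tL_t^*N$ gives the second:
\begin{equation}\label{e:Pi-old}
\begin{split}
P_0(t)&=\int_t^TF(p-t)^*QZ_1(p,t)\,dp\\
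&=\int_t^T\big[Z_1(p,t)^*QZ_1(p,t)+\Psi_1(p,t)^*\Psi_1(p,t)\big]dp\,,\\
P_1(t,s)&=\int_t^TF(p-t)^*QZ_2(p,s,t)\,dp\\
&=\int_t^T\big[Z_1(p,t)^*QZ_2(p,s,t)+\Psi_1(p,t)^*\Psi_2(p,s,t)\big]dp\,,\\
P_2(t,s,q)&=\int_t^TM(p,q,t)^*QZ_2(p,s,t)\,dp\\
&=\int_t^T\big[Z_2(p,q,t)^*QZ_2(p,s,t)+\Psi_2(p,q,t)^*\Psi_2(p,s,t)\big]dp\,.
\end{split}
\end{equation}
These are formulas (4.12) and (4.8) of \cite{ab}, respectively.

\begin{thebibliography}{99}

\bibitem{abijaber}
E.~Abi~Jaber, \emph{The Laplace transform of the integrated Volterra Wishart
process}, Math. Finance \textbf{32} (2022), 309--348; arXiv:1911.07719.

\bibitem{ab}
P.~Acquistapace and F.~Bucci, \emph{Riccati-based solution to the optimal
control of linear evolution equations with finite memory}, Evol. Equ. Control
Theory \textbf{13} (2024), 26--66; arXiv:2303.05343.

\bibitem{ab-inputs}
P.~Acquistapace and F.~Bucci, \emph{Optimal synthesis control for evolution
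equations subject to nonlocal inputs}, arXiv:2407.15559.

\bibitem{ab-parabolic}
P.~Acquistapace and F.~Bucci, \emph{Linear quadratic control of parabolic-like
evolutions with memory of the inputs}, Rend. Lincei Mat. Appl. \textbf{36}
(2025), 167--198.

\bibitem{bddm}
A.~Bensoussan, G.~Da~Prato, M.~C.~Delfour and S.~K.~Mitter,
\emph{Representation and Control of Infinite Dimensional Systems}, 2nd ed.,
Birkh\"auser, Boston, 2007.

\bibitem{daprato-ichikawa}
G.~Da~Prato and A.~Ichikawa, \emph{Optimal control for integrodifferential
equations of parabolic type}, SIAM J. Control Optim. \textbf{31} (1993),
1167--1182.

\bibitem{gibson}
J.~S.~Gibson, \emph{The Riccati integral equations for optimal control problems
on Hilbert spaces}, SIAM J. Control Optim. \textbf{17} (1979), 537--565.

\bibitem{kailath}
T.~Kailath, \emph{Fredholm resolvents, Wiener--Hopf equations, and Riccati
differential equations}, IEEE Trans. Inform. Theory \textbf{15} (1969),
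665--672.

\bibitem{las-trig}
I.~Lasiecka and R.~Triggiani, \emph{Control Theory for Partial Differential
Equations: Continuous and Approximation Theories}, Vols.~I and~II, Cambridge
University Press, Cambridge, 2000.

\bibitem{pandolfi-2018}
L.~Pandolfi, \emph{The quadratic regulator problem and the Riccati equation for
a process governed by a linear Volterra integrodifferential equations}, IEEE
Trans. Automat. Control \textbf{63} (2018), 1517--1522; arXiv:1610.07127.

\bibitem{pandolfi-2024}
L.~Pandolfi, \emph{The quadratic tracking problem for systems with persistent
memory in $\mathbb R^d$}, arXiv:2404.04117.

\bibitem{pritchard-you}
A.~J.~Pritchard and Y.~You, \emph{Causal feedback optimal control for Volterra
integral equations}, SIAM J. Control Optim. \textbf{34} (1996), 1874--1890.

\bibitem{pruess}
J.~Pr\"uss, \emph{Evolutionary Integral Equations and Applications},
Birkh\"auser, Basel, 1993.

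\bibitem{schumitzky}
A.~Schumitzky, \emph{On the equivalence between matrix Riccati equations and
Fredholm resolvents}, J. Comput. System Sci. \textbf{2} (1968), 76--87.

\end{thebibliography}

\end{document}
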